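# Collapse is the only obstacle: pure attention with bounded weights either loses rank or is universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention networks without skip connections or multi-layer perceptrons (MLPs) collapse to rank one when their weights are small. We show that, under bounds on the weights, this collapse is the only limit on what they can approximate. For every compact set of non-constant inputs and every bound on the query–key matrices, there is a critical bound on the value matrices. Below it, every deep network of a given width collapses doubly exponentially on some input, and networks of any size fail to approximate even the identity. Above it, pure attention approximates every continuous equivariant map and simulates every ReLU transformer with polynomial overhead. No positional encoding or special token is needed. Skip connections lower the threshold to zero. We also find the exact worst-case residual in their presence, which answers a challenge of Dong, Cordonnier and Loukas.

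## 1 Introduction

A transformer [Vas+17] combines self-attention with skip connections, MLPs and layer normalization. Dong, Cordonnier and Loukas [DCL21] asked what attention does alone. They proved that a *pure* self-attention network (SAN) with small weights makes all tokens equal, at a rate that is doubly exponential in depth. This *rank collapse* has become a standard explanation of why the other components are needed.

That result does not say what happens once the weights are large enough to avoid collapse. Keeping two tokens apart is far less than carrying their contents through many layers and computing with them. One might therefore expect a wide range of weights in which pure attention survives but remains weaker than a transformer.

We prove that there is no such range. If a bound on the weights allows deep SANs to avoid collapse, then any slightly larger bound makes them universal. We assume nothing about how the given networks avoid collapse. They may discard almost all information about their input, and their activations may grow at different rates on different inputs. We show how to attach heads of arbitrarily small total value norm that turn any such network into an *amplifier* of its input.

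Our contributions are the following. (1) We prove that the threshold for rank collapse is also the threshold for universal approximation. (2) We show that pure attention simulates skip connections, MLPs and layer normalization efficiently. (3) We give the tight lower bound on the residual with skip connections that was left open in [DCL21, §3.1].

**Notation.** A sequence is a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, where $n\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We measure the residual by the diameter $D(X)=\max_{i,j}|x_i-x_j|$, which agrees with the residual norm of [DCL21] up to factors depending on the dimensions. An *input set* is a nonempty compact set $K\subset\mathbb R^{n\times d}$, closed under permuting rows, on which $D>0$. A map is *equivariant* if it commutes with these permutations. Approximation is always uniform over inputs and tokens.

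## 2 Pure attention either collapses or is universal

We fix the model in §2.1, describe the amplifier in §2.2, and state the main result in §2.3.

### 2.1 Networks with bounded weights

A pure attention layer is a map

$$\mathrm{SA}(X)_i=b+\sum_h W_h\sum_j P^h_{ij}\,x_j,\qquad P^h_{ij}=\frac{\exp\langle A_hx_i+c_h,\,x_j\rangle}{\sum_k\exp\langle A_hx_i+c_h,\,x_k\rangle}.$$

This is the layer of [DCL21], with the factor $d_{qk}^{-1/2}$ absorbed into $A_h$ and $c_h$. A SAN is a composition of one or more such layers. We write $X^l$ for the output of layer $l$ and set $X^0=X$. The *width* is the largest token dimension.

Let $\mathcal N(a,w)$ be the class of SANs in which every layer satisfies

$$\max_h\|A_h\|\le a,\qquad \sum_h\|W_h\|\le w. \tag{1}$$

The biases and the number of heads are unrestricted.

We often *rescale* a network so that it stores $s_lX^l$ in place of $X^l$. Apart from the biases, this changes layer $l$ by

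$$A_h\mapsto A_h/s_{l-1}^2,\qquad W_h\mapsto (s_l/s_{l-1})\,W_h. \tag{2}$$

The cubic estimate of [DCL21] takes the following form.

**Lemma 2.1.** *If a layer satisfies (1) and $D=D(X)$, then*
$$D(\mathrm{SA}(X))\le wD\tanh(aD^2/4)\le awD^3/4.$$

*Proof.* The log-ratio of two rows of $P^h$ oscillates by at most $aD^2$. The log-odds that they assign to any set of tokens therefore differ by at most $aD^2$. The logistic function increases by at most $\tanh(t/4)$ on an interval of length $t$, so the rows have total variation distance at most $\tanh(aD^2/4)$. The corresponding averages of the tokens differ by at most $D$ times this distance. Sum over the heads. ∎

**Definition 2.2.** The pair $(a,w)$ *sustains* $K$ if, for some $p$ and $c>0$, there are networks in $\mathcal N(a,w)$ of width at most $p$ and arbitrarily large depth $L$ with $D(X^L)\ge c$ for all $X\in K$.

By Lemma 2.1, a diameter below $2/\sqrt{aw}$ cannot increase. Every layer of such a network thus has diameter at least $\min(c,2/\sqrt{aw})$.

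### 2.2 The amplifier argument

By (2), any SAN can be made to satisfy (1) if its input is first multiplied by a large enough number. The problem is to perform that multiplication within $\mathcal N(a,w)$. Write $[X,\mathbf 1]$ for $X$ with a column of ones appended.

**Theorem 2.3 (Amplifier).** *Suppose that $(a,w_0)$ sustains an input set $K$, and let $w>w_0$. There are $C$ and $\sigma\in(0,1]$ with the following property. For all $M\ge2$ and $\eta\in(0,1)$, there are $M'\ge M$ and a network in $\mathcal N(a,w)$ whose output on each $X\in K$, divided by $M'$, is within $\eta$ of*
$$\gamma(X)\,[X,\mathbf 1]\qquad\text{for some }\gamma(X)\in[\sigma,1].$$
*Its width is at most $C$. Its depth and number of heads per layer are at most $C\log(M/\eta)$.*

It is essential that $\sigma$ does not depend on $M$ or $\eta$. This lets us choose the network that follows the amplifier before deciding how much amplification it needs. The full proof is in §A.2.

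*Proof sketch.* Rescale the sustaining network so that its diameter grows exponentially. Consider a head whose keys and values are one coordinate of that network. It responds to a small query $q$ with a constant plus $q$ times the variance of the coordinate. Data can therefore cross a layer through the queries.

This gain depends on the input, and the discrepancies compound with depth. We control them in two steps. First, we add up such heads over a geometric sequence of temperatures. With suitable coefficients, the total gain lies between two constants whatever the scale of the keys. Second, we send a test signal along with the data and let it adjust the temperatures. The gain falls when the test signal is large and rises when it is small. This keeps the product of all the gains in a fixed interval.

### 2.3 A sharp threshold

For an input set $K$, define
$$w_c(a)=\inf\{w:(a,w)\text{ sustains }K\}.$$

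**Theorem 2.4 (Main result).** *Let $K$ be an input set and let $a>0$.*

1. *(Collapse.) Let $0<w<w_c(a)$. For every $p$ there is $L_0$ such that each network in $\mathcal N(a,w)$ of width at most $p$ and depth $L\ge L_0$ has an input $X\in K$ with*
$$D(X^L)\le \frac{2}{\sqrt{aw}}\;2^{-3^{L-L_0}}.$$
*Moreover, the identity on $K$ is not a uniform limit of networks in $\mathcal N(a,w)$, whatever their widths and depths.*

2. *(Universality.) Let $w>w_c(a)$. Every continuous equivariant map $F:K\to\mathbb R^{n\times d}$ is a uniform limit of networks in $\mathcal N(a,w)$. Their width can be bounded in terms of $K$, $a$ and $w$ alone.*

3. *(Location.) With $D_*=\min_K D$, we have*
$$\coth(aD_*^2/4)\le w_c(a)<\infty,\qquad \lim_{a\to\infty}w_c(a)=1.$$

The proof is in §A.5.

**Remark 1. An explicit threshold.** Suppose that each sequence in $K$ consists of equally many copies of some $x$ and of $-x$. The head $A=aI$, $W=wI$ maps $x$ to $w\tanh(a|x|^2)\,x$. Hence $w_c(a)=\coth(aD_*^2/4)$ for these sets, and the lower bound in part 3 is attained.

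## 3 What the other components contribute

Theorem 2.4 leaves open whether the other parts of a transformer save a great deal of size. We bound that saving and then identify what skip connections change.

### 3.1 MLPs and layer normalization can be simulated

A *transformer* $\mathcal T$ is a composition of $L$ sublayers on $\mathbb R^{n\times d}$, each of one of the forms
$$X\mapsto X+\mathrm{SA}(N(X)),\qquad X\mapsto X+\mathrm{MLP}(N(X)),\qquad X\mapsto N(X).$$
Here SA has at most $H$ heads, and the MLP has one hidden layer of at most $m$ ReLU units. The map $N$ is either the identity or layer normalization, with a regularizer $\epsilon_{LN}\in(0,1]$ added to the variance.

Let $K\subset[-1,1]^{n\times d}$ be an input set. For a matrix $U$, let $\Delta(U)$ be the sum of the ranges (maximum minus minimum) of its columns. Fix $r\le d$, $E\in\mathbb R^{d\times r}$ and $\sigma\in(0,1]$ such that

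$$U=XE\in[-1,1]^{n\times r},\qquad \Delta(U)\ge\sigma\qquad\text{for all }X\in K. \tag{3}$$

One can always take $E=I$. One can take $r=1$ if the tokens have a positional coordinate or come from a finite vocabulary.

Let $\Lambda\ge16$ bound $n,d,m,H$, $1/\epsilon_{LN}$, and the absolute values of the entries of $E$ and of the parameters of $\mathcal T$. A *scalar head* has one-dimensional queries, keys and values.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $\ell=\log(2Lr/\sigma)+\log\log(\Lambda/\varepsilon)$. Some SAN of width $O(d+m)$ approximates $\mathcal T$ on $K$ within $\varepsilon$. It consists of*

- *$O(\ell)$ initial layers, each with $d\cdot\mathrm{poly}(r\log n/\sigma)$ heads, followed by*
- *$O(1)$ layers for each attention block or MLP, and $O(\ell)$ layers for each layer normalization.*

*Each layer of the second kind has at most $H$ heads taken from $\mathcal T$ and $O(r(d+m))$ scalar heads. All parameters are bounded by $\exp(\mathrm{poly}(L,r/\sigma,\log(\Lambda/\varepsilon)))$. The implied constants are absolute.*

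For $r=1$ and $m=O(d)$, the added heads in a layer of the second kind have $O(d^2)$ parameters. After the initial layers, removing skip connections and MLPs thus costs a constant factor. With the amplifier, the weights can also be kept just above the threshold.

**Corollary 3.2.** *If $w>w_c(a)$, every transformer is approximated on $K$ within $\varepsilon$ by a network in $\mathcal N(a,w)$ of size polynomial in $L$, $m$, $H$ and $\log(\Lambda/\varepsilon)$. The polynomial depends only on $K$, $a$ and $w$.*

### 3.2 Skip connections remove the threshold, but collapse remains possible

We now consider layers $X\mapsto X+\mathrm{SA}(X)$ in which SA satisfies (1).

**Corollary 3.3.** *For all $a,w>0$, these networks approximate every continuous equivariant map on an input set. Here the input is padded with zeros and the output is read from designated coordinates.*

*Proof.* Fix $w_1>w_c(a)$ and approximate the map by a SAN in $\mathcal N(a,w_1)$. Give each of its layers a fresh block of coordinates to write to. Replace each layer by $k\ge w_1/w$ copies with skip connections, dividing $W_h$ and $b$ by $k$. The copies leave their input block unchanged, so their contributions add up to the original output. ∎

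The next theorem determines how small the residual can become over all weights satisfying (1). Put $\omega(D)=w\tanh(aD^2/4)$ and $D_0^-=D_0^+=D(X)>0$. Define
$$D^+_{l+1}=D_l^+\bigl(1+\omega(D_l^+)\bigr),\qquad D^-_{l+1}=\min_{D\in[D_l^-,\,D_l^+]}D\,\max\{0,1-\omega(D)\}.$$

**Theorem 3.4.** *Every depth-$L$ network with skip connections satisfying (1) has $D_L^-\le D(X^L)\le D_L^+$. If $X$ has exactly two distinct rows, each value in this interval is attained by a single-head network. As $L\to\infty$:*

1. *if $w<1$, then $D_L^-\sim\sqrt{2/(awL)}$;*
2. *if $w=1$, then $\log(1/D_L^-)\sim c\,4^L$ for some $c>0$;*
3. *if $w>1$, then $D_L^-=0$ exactly when $\omega(D^+_{L-1})\ge1$, which holds for all large $L$.*

Skip connections therefore limit collapse to a polynomial rate precisely when $w<1$. For $w\ge1$, a network can first push the tokens apart until attention saturates and then use attention to cancel the skip connection.

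## 4 Related works

Since [DCL21], rank collapse has been studied at initialization [Noc+22], in continuous depth [GLPR23], and with masks and normalization [Wu+24]. Networks without skip connections have been designed by modifying the attention mechanism [He+23, ZM26]. Alman and Song [AS25] argue that large weights are necessary for expressivity. Theorem 2.4 identifies how large they must be for unmodified pure attention, and shows that the same size suffices.

Joseph et al. [JSZA25] prove a geometric lower bound on the residual for normalized layers with a sufficiently strong skip connection. Theorem 3.4 concerns the unit skip connection of [DCL21] and is exact at every depth.

Universality with unrestricted weights is known for transformers [Yun+20] and for attention combined with auxiliary linear transformations of the input [Hu+25]. We use a statement of this kind only as a lemma. The closest precedent for Theorem 3.1 is due to Huben and Morris [HM23], who replace each MLP neuron by a scalar head. Their construction uses an extra token and a special mask or positional encoding. They point out that it depends on skip connections.

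Several of our tools are standard. These include linearizing softmax at small logits (see, e.g., [Chi+26]), copying by sharp attention to oneself, Newton iterations, and representing equivariant maps through power sums [SL20]. The total variation bound in Lemma 2.1 appears in [CF23]. The test signal in the amplifier is modeled on pilot-based gain control in communications.

## 5 Conclusion

With bounded weights, deep pure attention has two phases: it collapses, or it is universal and simulates transformers efficiently. Skip connections move the boundary between these phases to zero.

Our results concern representation by unmasked attention, and they do not show that training finds the networks we construct. The amplifier also uses large activations. It remains to determine what happens at $w=w_c(a)$, to compute $w_c(a)$ for general input sets, and to describe the phases when the activations are bounded as well.

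## A Deferred proofs

We study scalar heads in §A.1 and build the amplifier in §A.2. The simulation theorem is proved in §A.3 and §A.4. These ingredients are combined in §A.5, and §A.6 treats skip connections.

### A.1 Scalar heads

For $v,z\in\mathbb R^n$, define
$$\langle v\rangle_z(\theta)=\frac{\sum_jv_je^{\theta z_j}}{\sum_je^{\theta z_j}},\qquad \varphi_z=\langle z\rangle_z.$$
A scalar head with keys $z$, values $v$ and query $q_i$ returns $\langle v\rangle_z(q_i)$ at token $i$. The query can be any affine function of that token. For a matrix $U$, put $\Phi_U=\sum_z\varphi_z$, where $z$ runs over its columns. Computing $\Phi_U(q_i)$ takes one scalar head per column.

The derivatives $\varphi_z'$ and $\varphi_z''$ are the variance and third central moment of $z$ under the weights proportional to $e^{\theta z_j}$. If $z$ has range $R$, then

$$\varphi_z'(\theta)\ge e^{-|\theta|R}\frac{R^2}{2n},\qquad |\varphi_z''(\theta)|\le R\,\varphi_z'(\theta). \tag{4}$$

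The first bound holds because every weight is at least $e^{-|\theta|R}/n$.

Next, $\log\sum_je^{\theta z_j}$ equals $\theta\varphi_z(\theta)$ plus the entropy of the weights. For $\theta>0$ this gives

$$0\le\max z-\varphi_z(\theta)\le\frac{\log n}{\theta},\qquad 0\le\varphi_z(-\theta)-\min z\le\frac{\log n}{\theta}. \tag{5}$$

**Lemma A.1 (A gain that is bounded at every scale).** *Let $U$ have at most $p$ columns, with largest range $R$. Put $\theta_k=2^{-k}\Theta$, where $\Theta>0$, and*
$$\Psi(q)=\sum_{k=0}^N\theta_k\,\Phi_U(\theta_kq).$$
*There is $C_0=C_0(n,p)\ge1$ such that, whenever $1\le\Theta qR\le2^N$,*
$$1/C_0\le q^2\Psi'(q)\le C_0,\qquad q^3|\Psi''(q)|\le C_0.$$

*Proof.* With $u_k=\theta_kq$, we have $q^2\Psi'(q)=\sum_ku_k^2\Phi_U'(u_k)$ and $q^3\Psi''(q)=\sum_ku_k^3\Phi_U''(u_k)$.

Fix a column $z$ and $u>0$, and put $t_j=u(\max z-z_j)$. The weight of token $j$ is at most $e^{-t_j}$. Comparing central moments with moments about $\max z$ gives
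$$u^2\varphi_z'(u)\le\sum_jt_j^2e^{-t_j},\qquad u^3|\varphi_z''(u)|\le8\sum_jt_j^3e^{-t_j}.$$
As $u$ runs over the $u_k$, each nonzero $t_j$ runs over a geometric progression of ratio $1/2$. Both $t^2e^{-t}$ and $t^3e^{-t}$ are $O(\min(t,1/t))$, so their sums along such a progression are bounded by an absolute constant. This proves the upper bounds with $C_0=O(np)$.

For the lower bound, some $k$ has $u_kR\in[1/2,1]$. By (4), its term is at least $1/(8en)$. All other terms are nonnegative. ∎

### A.2 The amplifier

*Proof of Theorem 2.3.* Constants in this proof depend only on $K,a,w_0,w$. Choose $\rho>1$ and $\delta>0$ with $\rho w_0+\delta=w$.

Take a sustaining network of width at most $p$, truncated at a depth $L$ to be chosen last. Rescale it to store $U^l=\rho^lX^l$. By (2), it lies in $\mathcal N(a,\rho w_0)$. By Lemma 2.1 and the observation after Definition 2.2, the largest column range $R_l$ of $U^l$ satisfies

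$$c\rho^l\le R_l\le Cw^l\qquad\text{on }K. \tag{6}$$

We add $d+2$ coordinates, which the original heads ignore. They are written by scalar heads whose keys and values are columns of $U^l$. These heads will have total value norm at most $\delta$ in each layer.

**The regulated layers.** Let $C_0$ be as in Lemma A.1, and put
$$g_+=5C_0^2,\qquad \Theta_l=\frac1{c\rho^l},\qquad \tau_l=\rho^{-l/2},\qquad \mu_l=\rho^{l/4}.$$
Let $\Psi_l$ be the function of that lemma for $U^l$ and $\Theta_l$. By (6), we can choose $N=O(l+1)$ so that its conclusions hold for all $q\in[1,g_++3]$ and all inputs.

From a layer $l_0$ on, the added coordinates store $\mu_l$ times a test signal $g$ and $\mu_l$ times each of $d+1$ data signals. The output bias of layer $l_0$ sets $g=1$. For $l\ge l_0$, layer $l+1$ updates every signal $q$, including $q=g$, by

$$q\ \longmapsto\ \frac{18C_0}{\tau_l}\Bigl(\Psi_l(2+g+\tau_lq)-\Psi_l(2+g)\Bigr). \tag{7}$$

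This is a sum of $O(l+1)$ scalar heads. Their queries are affine in the stored coordinates, and together they satisfy
$$\|A_h\|\le\frac{2\Theta_l}{\mu_l},\qquad \sum_h\|W_h\|=O\!\left(\frac{\Theta_l\,\mu_{l+1}}{\tau_l}\right)=O(\rho^{-l/4}).$$
Fix $l_0\ge1$ so large that these bounds are at most $a$ and $\delta$ for all $l\ge l_0$, and so that

$$C_0^2\,g_+\sum_{l\ge l_0}\tau_l\le\log2. \tag{8}$$

**The total gain stays bounded.** The test signal is the same at all tokens. Suppose that $0<g\le g_+$ and $|q|\le g_+$. By (8), the arguments in (7) lie in $[1,g_++3]$. On this interval $|\Psi_l''|\le C_0^2\Psi_l'$. Hence (7) multiplies $q$ by $G_le^{\xi}$, where

$$G_l=18C_0\Psi_l'(2+g)\in\left[\frac{18}{(2+g)^2},\frac{18C_0^2}{(2+g)^2}\right],\qquad |\xi|\le C_0^2\tau_l|q|. \tag{9}$$

The gain $G_l$ is common to all signals and tokens. Taking $q=g$ and using $|\xi|\le\log2$, we find that the new test signal $g'$ satisfies
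$$\min(g,1/g)\le\frac{9g}{(2+g)^2}\le g'\le\frac{36C_0^2\,g}{(2+g)^2}\le g_+.$$
By induction, $g$ stays in $[1/g_+,g_+]$. By (8), it differs from the product of the gains so far by a factor of at most $2$. Therefore

$$\frac1{2g_+}\le G_{l_0}\cdots G_l\le2g_+\qquad\text{for all }l_0\le l<L. \tag{10}$$

**The first $l_0$ layers.** Let $\eta'>0$ be small. Start the data signals at $\eta'(x_i,1)$, which is an affine function of the input token. For $0\le l<l_0$, layer $l+1$ updates each of them by
$$q\ \longmapsto\ \frac{\delta}{2p(d+1)}\bigl(\Phi_{U^l}(aq)-\Phi_{U^l}(0)\bigr),$$
and stores it without a scale factor. These heads also obey the bounds $a$ and $\delta$.

By (4) and (6), each update multiplies $q$ by a common factor, lying between two positive constants, times $e^{O(|q|)}$. Since $l_0$ is fixed, the stored data at layer $l_0$ are, entrywise,
$$\mu_{l_0}\,\eta'\gamma_0(X)\,(x_i,1)\,(1+O(\eta')),$$
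with $\gamma_0(X)$ between two positive constants.

**Conclusion.** While the data signals stay below $g_+$ in absolute value, (8)–(10) bound them by $4g_+$ times their size at layer $l_0$. So for small $\eta'$ they remain $O(\eta')$ at every layer. Their accumulated distortion in (9) is then $e^{O(\eta')}$. The stored data at layer $L$ are thus
$$\mu_L\eta'\bigl(\gamma_1(X)(x_i,1)+O(\eta')\bigr),\qquad \gamma_-\le\gamma_1(X)\le\gamma_+,$$
where $\gamma_\pm>0$ do not depend on $L$ or $\eta'$.

Output only these coordinates. Set $\sigma=\gamma_-/\gamma_+$ and $M'=\mu_L\eta'\gamma_+$. Take $\eta'$ to be a small constant multiple of $\eta$. Then $M'\ge M$ for some $L=O(\log(M/\eta))$. ∎

### A.3 From transformers to quadratic networks

In this subsection and the next, we assume (3) and fix $\ell\ge\log(2r/\sigma)+\log\log\Lambda$. A number is *moderate* if its absolute value is at most $\exp(e^{O(\ell)})$. A product of $e^{O(\ell)}$ moderate numbers is moderate. To compute a quantity *accurately* means to compute it within $1/Z$, for any prescribed moderate $Z$, using moderate weights.

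We repeatedly use the following consequence of telescoping.

**Stability.** *Suppose that each of $e^{O(\ell)}$ composed maps has a moderate Lipschitz constant within distance $1$ of its intended inputs. Then accurate computation of each step gives accurate computation of the composition.*

A *quadratic layer* adds to an attention layer a tokenwise map $y\mapsto\sum_kq_k(y)q_k'(y)\,o_k$. Here $q_k,q_k'$ are affine functions and $o_k$ are vectors. Each summand is called a *product*. Taking $q_k'=1$ gives affine maps, so these layers can retain earlier coordinates. Stability applies to quadratic networks of depth $e^{O(\ell)}$ with moderate size, weights and activations.

Quadratic layers can compute reciprocals. The iteration

$$y\mapsto2y-vy^2 \tag{11}$$

squares $1-vy$. Suppose that $v\in[v_-,v_+]$, with $v_+$ and $1/v_-$ positive and moderate. Started at $1/v_+$, the iteration computes $1/v$ accurately in $O(\log(v_+/v_-)+\ell)$ steps.

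**Lemma A.2.** *After $O(\ell)$ preparatory layers, a quadratic network with input $X$ can accurately compute:*

1. *$\mathrm{ReLU}(q)$, for an affine function $q$ of the token with moderate values, in two layers;*
2. *$v^{-1/2}$, for a positive coordinate with $v$ and $1/v$ moderate, in $O(\ell)$ layers.*

*Each layer uses $O(r)$ scalar heads and $O(1)$ products, besides those that retain coordinates.*

*Proof.* Retain $U=XE$, and let $S(q)=\Phi_U(Mq)-\Phi_U(-M)$ for a large moderate $M$. By (5),
$$|qS(q)-\Delta(U)\,\mathrm{ReLU}(q)|\le\frac{r(1+|q|)\log n}{M}.$$
In particular, $S(1)$ approximates $\Delta(U)\in[\sigma,2r]$. The preparatory layers compute $1/S(1)$ by (11). For part 1, compute $q/S(1)$ and $S(q)$ in parallel and multiply them.

For part 2, stability lets us treat ReLU as exact. After multiplying by a constant, $v\in[1,B]$ with $B$ moderate. Let $f$ equal $1$ on $(-\infty,\sqrt B]$, equal $B^{-1/4}$ on $[2\sqrt B,\infty)$, and be linear in between. It uses two ReLUs. Checking the three pieces gives
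$$vf(v)^2\in[1,2\sqrt B],\qquad v^{-1/2}=f(v)\,\bigl(vf(v)^2\bigr)^{-1/2}.$$
This step replaces $B/4$ by its square root, so $O(\ell)$ steps reduce the problem to $v\in[1,5]$.

Now iterate $y\mapsto y(3-vy^2)/2$ from $y=1/3$. The error $e=1-y\sqrt v$ starts in $[0,2/3]$ and is mapped to $e^2(3-e)/2\le\min(7e/9,\,3e^2/2)$. A further $O(\ell)$ steps suffice. ∎

**Lemma A.3.** *With $\ell$ as in Theorem 3.1, a quadratic network with moderate weights and activations approximates $\mathcal T$ within $\varepsilon/2$. It has $O(\ell)$ preparatory layers, $O(1)$ layers per attention block or MLP, and $O(\ell)$ layers per normalization. Each layer has width $O(d+m)$, uses $O(d+m)$ products, and has at most $H$ heads of $\mathcal T$ and $O(r(d+m))$ scalar heads.*

*Proof.* A sublayer maps tokens of norm at most $R$ to tokens of norm at most $\Lambda^{O(1)}(R+1)$. On such tokens its Lipschitz constant is $(\Lambda(R+1))^{O(1)}$. All activations of $\mathcal T$ are therefore at most $\Lambda^{O(L)}$, and it suffices to compute each sublayer within $\varepsilon\Lambda^{-O(L^2)}$. The reciprocal of this number is moderate.

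An attention block with its skip connection is one quadratic layer. An MLP uses $m$ parallel copies of Lemma A.2(1). A normalization uses $O(d)$ products and one application of Lemma A.2(2). ∎

### A.4 From quadratic networks to pure attention

Let $q,q'$ be affine functions of a token, let $\theta$ be a constant, and let $j\in\{2,3\}$. A *derivative gate* outputs
$$\langle v\rangle_z^{(j)}(\theta)\;q\,q'.$$
To approximate it, take the mixed finite difference of $\langle v\rangle_z$ at $\theta$ with increments $\tau q$ and $\tau q'$, and a third increment $\tau$ if $j=3$. Then divide by $\tau^j$. This uses at most eight scalar heads. For moderate $v,z,q,q'$, the error is at most $\tau$ times a moderate number.

The coefficient of $qq'$ depends on the input and may vanish. The next lemma finds a fixed combination of gates for which it does not.

**Lemma A.4.** *For $\nu\in(0,1]$, there are $\mathrm{poly}(r\log n/\nu)$ pairs $(\alpha_k,\theta_k)$, with entries bounded by the same quantity, such that*
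$$t(V)=\sum_k\alpha_k\Phi_V''(\theta_k)$$
*satisfies $|t(V)-\Delta(V)|\le\nu$ for all $V\in[-1,1]^{n\times r}$.*

*Proof.* Put $B=10r\log n/\nu$. Let $\psi$ be the odd function equal to $\theta$ on $[0,B]$, to $2B-\theta$ on $[B,2B]$, and to zero beyond. Integration by parts gives
$$-\int\psi\,\Phi_V''=2\bigl(\Phi_V(B)-\Phi_V(-B)\bigr)-\bigl(\Phi_V(2B)-\Phi_V(-2B)\bigr).$$
By (5), this is within $5r\log n/B=\nu/2$ of $\Delta(V)$. The integrand is $O(rB)$-Lipschitz, uniformly in $V$. Take a Riemann sum whose mesh is a small constant multiple of $\nu/(rB^2)$. ∎

**Proposition A.5.** *Let $Q$ be a quadratic network of depth $T\le e^{O(\ell)}$ and width $p$, with at most $k$ products per layer. Suppose that its size, weights and activations on $K$ are moderate. Then a SAN of width $O(p+d)$ accurately computes*
$$\gamma[X,\mathbf 1]\longmapsto Q(X)\qquad(X\in K,\ \gamma\in[\sigma,1]).$$
*It has $O(\ell)$ layers with $d\cdot\mathrm{poly}(r\log n/\sigma)$ heads, followed by $T$ layers. Each of the latter has the heads of the corresponding layer of $Q$ and $O(r(k+r))$ scalar heads.*

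*Proof.* We work backwards from the output.

**Step 1: coordinates that make products cheap.** For a column $u$ of $U$, let $z$ be its centered version and $s\le1$ its variance. Put $f=z^2$ and $\tilde f=z^3-3sz$, entrywise. Expanding at $\theta=0$ gives
$$\langle v\rangle_u''(0)=\mathrm{Cov}(v,f),\qquad \langle v\rangle_u'''(0)=\mathrm{Cov}(v,\tilde f),$$
where covariances are taken uniformly over tokens.

Note that $\mathrm{Cov}(z,\tilde f)=\mathrm{Var}f-2s^2$. So either $\mathrm{Var}f\ge s^2$, or Cauchy–Schwarz gives $\mathrm{Var}\tilde f\ge s^3$. Some column has range at least $\sigma/r$, and hence
$$\zeta:=\sum_u(\mathrm{Var}f+\mathrm{Var}\tilde f)\ge\left(\frac{\sigma^2}{2nr^2}\right)^3.$$
Thus $1/\zeta$ is moderate, and

$$\sum_u\Bigl(\langle f/\zeta\rangle_u''(0)+\langle\tilde f/\zeta\rangle_u'''(0)\Bigr)=1. \tag{12}$$

Call $X$ together with the $3r$ columns $u,f/\zeta,\tilde f/\zeta$ the *calibrated state*. Given this state, (12) computes any product exactly with $2r$ derivative gates. We can then run $Q$ while retaining the extra columns through $3r$ further products.

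The resulting layers have moderate Lipschitz constants near their intended inputs. By stability, we may replace their gates by scalar heads and start from an accurate approximation of the calibrated state. It remains to produce that approximation.

Uniform attention computes means. By Lemma A.2, a quadratic network therefore computes the calibrated state from $X$ accurately, with $O(\ell)$ layers, width $O(d)$ and $O(d)$ products per layer. We now run this shorter network without using (12).

**Step 2: copying.** We have $\Delta(\gamma U)\ge\sigma^2$. By Lemma A.4, derivative gates in the first layer compute $t\,qq'$ for a coefficient $t\in[\sigma^2/2,3r]$ common to all tokens. Use them to output

$$\lambda x_i,\qquad\lambda|x_i|^2,\qquad\lambda,\qquad\text{where }\lambda=t\gamma^2\in[\sigma^4/2,3r]. \tag{13}$$

While these coordinates are present, a head can use the logits
$$M\bigl(2\langle\lambda x_i,\lambda x_j\rangle-\lambda\cdot\lambda|x_j|^2\bigr)=M\lambda^2\bigl(|x_i|^2-|x_i-x_j|^2\bigr).$$
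By (5), its attention matrix satisfies $\sum_jP_{ij}|x_i-x_j|^2\le\log n/(M\lambda^2)$. If the current tokens obey $|y_i-y_j|\le Z|x_i-x_j|$, it follows that

$$\Bigl|\sum_jP_{ij}y_j-y_i\Bigr|\le Z\sqrt{\frac{\log n}{M\lambda^2}}. \tag{14}$$

We may thus allow a *copy gate*, which applies any affine map to each token. We use it to retain (13) and all other needed coordinates.

**Step 3: normalized products.** The retained matrix $V=\lambda U/(3r)$ has entries in $[-1,1]$ and $\Delta(V)\ge\sigma^5/(6r)$. By Lemma A.4, every subsequent layer can compute $t_1qq'$ with one and the same coefficient $t_1\in[\sigma^5/(12r),3r]$.

Two layers compute $t_1^2y^2$ from $y$. Hence we can run (11) with $v=t_1^2$ and obtain $y\approx t_1^{-2}$ accurately in $O(\ell)$ layers. After that, two layers compute $t_1(t_1qq')y$, which is an accurate approximation of $qq'$.

By stability, we can now run quadratic networks accurately. We compute $1/\lambda$ by (11), recover $x_i$ from (13), and compute the calibrated state. This takes $O(\ell)$ layers, each with $d\cdot\mathrm{poly}(r\log n/\sigma)$ heads and gates.

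**Step 4: removing the remaining gates.** For a fixed input, each layer in Steps 2 and 3 applies a single map to all tokens, and this map has a moderate Lipschitz constant. The hypothesis of (14) therefore holds throughout with a moderate $Z$. Enlarge $Z$ to bound $1/\lambda$ and all sizes, weights and activations.

On its intended inputs, each of these layers is approximated within $\eta$ by a pure attention layer with weights at most $(Z/\eta)^{O(1)}$. The same bound holds for the local Lipschitz constant of that attention layer. Choose the accuracies from the last layer to the first, with $\eta_{l-1}=(\eta_l/Z)^C$ for a large absolute constant $C$. By induction, the total error after layer $l$ is at most $2\eta_l$. There are $O(\ell)$ layers, so every $1/\eta_l$, and hence every weight, is moderate. ∎

*Proof of Theorem 3.1.* Apply Proposition A.5 to the network of Lemma A.3, with $\gamma=1$. The column of ones is read only by the queries of the first layer, so their biases can supply it. ∎

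**Lemma A.6.** *Let $K$ be an input set, let $F:K\to\mathbb R^{n\times d'}$ be continuous and equivariant, and let $\sigma\in(0,1]$. SANs approximate $\gamma[X,\mathbf 1]\mapsto F(X)$ uniformly for $X\in K$ and $\gamma\in[\sigma,1]$. In particular, they approximate $F$. Their width can be bounded in terms of $n,d,d'$.*

*Proof.* Rescale $X$ and decrease $\sigma$ so that (3) holds with $E=I$. The token averages of all monomials of degree at most $n$ determine the first $n$ power sums of every linear projection of the tokens. They therefore determine the multiset of tokens.

By equivariance and compactness, $F(X)_i$ is a continuous function of $x_i$ and these averages. Approximate that function by a polynomial. A quadratic network evaluates it one monomial at a time, with width depending only on $n,d,d'$. Apply Proposition A.5 with $\ell$ large enough. ∎

### A.5 The threshold

We need one more way to avoid collapse.

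**Lemma A.7.** *For every input set $K$ and every $w>1$, some pair $(a,w)$ sustains $K$.*

*Proof.* Put $y_i=(x_i,1)/|(x_i,1)|$. On $K$, these unit vectors have diameter at least some $c\in(0,1]$. Let $\epsilon_0=c\,3^{-n^2-1}$.

Fix an input. One of the intervals $(c3^{-k-1},c3^{-k}]$ with $1\le k\le n^2$ contains no distance $|y_i-y_j|$. Write it as $(\epsilon,3\epsilon]$, so that $\epsilon\ge\epsilon_0$. Then $|y_i-y_j|\le\epsilon$ is an equivalence relation with at least two classes.

Two points in the convex hull of one class have inner product at least $1-\epsilon^2/2$. Points in the hulls of different classes have inner product at most $1-9\epsilon^2/2$. If we enlarge every hull by a distance $\epsilon_0^2/2$, a gap of at least $\epsilon_0^2$ remains between the two kinds of inner product.

By Lemma A.6, some SAN computes the $y_i$ within $\epsilon_0^2/4$. Follow it by single-head layers with $A=\beta w^{2l}I$ and $W=I$, for $l=0,1,\dots$. Suppose that all tokens lie in their enlarged hulls. Each token then gives weight at most $n\exp(-\beta w^{2l}\epsilon_0^2)$ to the other classes. By convexity, the largest distance of a token from its own hull increases by at most four times this quantity.

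For large $\beta$, these increases sum to at most $\epsilon_0^2/4$. So the tokens never leave their enlarged hulls, and the gap keeps their diameter at least $\epsilon_0^2/2$.

Finally, apply (2). Rescale the initial SAN by factors that decrease fast enough to make its value norms at most $w$, and let $s$ be the last factor. Rescale the later states by $sw^l$. The later layers then have $A=\beta s^{-2}I$ and $W=wI$. Only finitely many query–key matrices occur, so some $a$ bounds them all. ∎

By (2), if $(a_0,w)$ sustains $K$, then $(a_0/M^2,w)$ sustains $MK$. Lemma A.7 therefore implies:

$$\text{for every input set }K,\ a>0\text{ and }w>1,\text{ the pair }(a,w)\text{ sustains }MK\text{ for all large }M. \tag{15}$$

*Proof of Theorem 2.4.*

**Part 3.** If $w\tanh(aD_*^2/4)<1$, Lemma 2.1 makes every network contract an input of diameter $D_*$ geometrically. This proves the lower bound. Together with Lemma A.7, it gives $w_c(a)\to1$.

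For finiteness, consider the layer that applies $q\mapsto\Phi_X(aq)$ to each entry of $X$. Its query–key norms equal $a$. Since $\Phi_X$ is strictly increasing, it maps $K$ onto an input set. Multiply its value matrices by a large $M$ and apply (15).

**Part 2.** Choose $w_0<w$ such that $(a,w_0)$ sustains $K$, and take $\sigma$ from Theorem 2.3. Given $\varepsilon>0$, Lemma A.6 provides a SAN $S$, of some depth $T$, that maps $\gamma[X,\mathbf 1]$ within $\varepsilon/2$ of $F(X)$ for all $\gamma\in[\sigma,1]$. By uniform continuity, some $\eta>0$ keeps the error below $\varepsilon$ when the input of $S$ is perturbed by $\eta$.

Rescale $S$ with $s_l=B^{T-l}$ for $1\le l\le T$ and any $s_0\ge B^T$. By (2), the result lies in $\mathcal N(a,w)$ once $B$ is large enough. Apply Theorem 2.3 with $M=B^T$, set $s_0=M'$, and compose the two networks. Neither width depends on $F$ or $\varepsilon$.

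**Part 1.** The pair $(a,w)$ does not sustain $K$. Taking $c=1/\sqrt{aw}$ in Definition 2.2, we obtain for each $p$ a depth $L_0$ at which every network of width at most $p$ has an input with $D(X^{L_0})<c$. On that input, $e_l=\sqrt{aw}\,D(X^l)/2$ satisfies $e_{L_0}<1/2$ and $e_{l+1}\le e_l^3$. This proves the stated rate.

Suppose now that $\mathcal N(a,w)$ approximates the identity on $K$. Lemma 2.1 forces $w\ge1$. Choose $\rho>1$ with $\rho w<w_c(a)$. By (2), the class $\mathcal N(a,\rho w)$ approximates $X\mapsto\rho X$ on $sK$ for every $s\ge1$. These approximations can be composed, by choosing the last network first and using its uniform continuity on bounded sets. So $\mathcal N(a,\rho w)$ approximates $X\mapsto\rho^kX$ on $K$ for every $k$.

Let $K'$ be an input set containing a neighborhood of $K$. For every $k$, some network in $\mathcal N(a,\rho w)$ maps $K$ into $\rho^kK'$. For large $k$, the pair $(a,\rho w)$ sustains $\rho^kK'$ by (15). It therefore sustains $K$, contradicting $\rho w<w_c(a)$. ∎

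*Proof of Corollary 3.2.* Repeat the proof of part 2 with $S$ given by Lemma A.3 and Proposition A.5. Take $E=I$, and take $\sigma$ small enough for both (3) and Theorem 2.3. The depth of $S$ is $T=O(L\ell)$, and its weights and activations are moderate. Hence $B^T$ and $1/\eta$ can be taken moderate, with constants now depending on $K,a,w$. The depth of the amplifier and its number of heads per layer are then $O(\log(B^T/\eta))=e^{O(\ell)}$. This is polynomial in $L$ and $\log(\Lambda/\varepsilon)$. ∎

### A.6 Networks with skip connections

*Proof of Theorem 3.4.* Put $f(D)=D\max\{0,1-\omega(D)\}$. By Lemma 2.1 and the triangle inequality, one layer maps a diameter $D$ into

$$\bigl[f(D),\ D(1+\omega(D))\bigr]. \tag{16}$$

The union of these intervals over $D\in[D_l^-,D_l^+]$ is $[D_{l+1}^-,D_{l+1}^+]$. The bounds follow by induction.

**Attainment.** Suppose that the rows are $y$ and $y-De$, where $|e|=1$, with multiplicities $k$ and $n-k$. Use one head with $A=aee^\top$, query bias $c_0e$, and $W=w'ee^\top$, where $|w'|\le w$. The log-odds with which a token $x$ attends to the first group are
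$$D\bigl(a\langle e,x\rangle+c_0\bigr)+\log\frac{k}{n-k}.$$
Choose $c_0$ so that they equal $aD^2/2$ and $-aD^2/2$ for the two groups. After the layer, the groups differ by $De\,(1+w'\tanh(aD^2/4))$. Varying $w'$ attains every value in (16) and leaves at most two distinct rows. Induction gives every value in $[D_L^-,D_L^+]$.

**Asymptotics.** In all cases, $D_l^+$ increases to infinity. The sequence $D_l^-$ tends monotonically to zero, because $D^-_{l+1}\le f(D_l^-)$ and $f(D)<D$ for $D>0$.

Let $w<1$. Then $f(D)\ge(1-w)D$, and $f$ is increasing near zero. So $D_l^->0$, and $D_{l+1}^-=f(D_l^-)$ for all large $l$. Since $f(D)=D-awD^3/4+O(D^7)$,
$$(D_{l+1}^-)^{-2}-(D_l^-)^{-2}\longrightarrow aw/2.$$
This proves part 1.

Let $w=1$. Then $D_{l+1}^+/D_l^+=2-O(e^{-a(D_l^+)^2/2})$, so $D_l^+\sim C2^l$ for some $C>0$. The function $f(D)=2D/(1+e^{aD^2/2})$ is log-concave, so its minimum on an interval is at an endpoint. With $\kappa=1-\omega(D(X))>0$, we have $f(D_l^-)\ge\kappa D_l^-$. Hence
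$$\kappa^L\min\Bigl\{D(X),\ \min_{l<L}f(D_l^+)\Bigr\}\le D_L^-\le f(D_{L-1}^+).$$
Both sides have logarithm $-(1+o(1))\,aC^24^L/8$. This proves part 2.

Let $w>1$. The function $\omega$ increases to $w$, and for $D>0$ we have $f(D)=0$ exactly when $\omega(D)\ge1$. Since $D_l^+$ increases to infinity, part 3 follows. ∎
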